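# Personalized Federated Learning with Client-Wise Optimal Parameter Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter propagation trains one model per client by alternating a regularized local update with smoothing over a similarity graph. Wu, Bao, Ainsworth and He proved that their algorithm FEDORA converges with a factor $q<1$, up to a Frobenius error $\sqrt K\delta/(1-q)$, when $K$ clients solve their local problems to accuracy $\delta$. Accelerated methods need fewer rounds, but their guarantees also aggregate over clients. The sharpest of them require exact updates and symmetric coupling.

We give a method, **FedAPP**, that changes only the server update and accelerates convergence for each client on every directed graph. Let $M$ be the propagation matrix, $Q$ the diagonal matrix of local Lipschitz factors, and $\boldsymbol\delta$ the vector of local accuracies. We determine (1) *the optimal error floor of client $k$*, which is $[(I-QM)^{-1}\boldsymbol\delta]_k$, and (2) *the optimal convergence factor*, which is $1-\sqrt{1-q}$, where $q$ is the spectral radius of $QM$. **FedAPP** approaches every client's exact floor at an accelerated rate. It attains the optimal factor at the price of an arbitrarily small fraction of the largest floor. Matching lower bounds hold on each fixed graph for all deterministic servers.

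**KEYWORDS:** federated learning, personalization, acceleration, inexact updates, lower bounds

## 1 INTRODUCTION

In personalized federated learning, each client deploys its own model, so it needs a guarantee on that model. FEDORA [24] was designed with individual clients in mind. Client $k$ minimizes its loss plus $\lambda_k$ times the squared distance to an auxiliary vector. The server then recomputes the auxiliary vectors by propagation over a graph. For $\mu$-strongly convex losses and $\delta$-accurate local solutions, its convergence theorem [24, Theorem 4.3] states that

$$\|\Theta(R)-\Theta^*\|_F\le q^R\|\Theta(0)-\Theta^*\|_F+\kappa\sqrt K\delta,\qquad q=\frac{2\lambda}{\mu+2\lambda},\quad \kappa=\frac1{1-q},\tag{1}$$

where $\lambda=\max_k\lambda_k$ and $R$ is the number of rounds.

This bound needs order $\kappa\log(1/\varepsilon)$ rounds, and it can be far from what a single client experiences. For example, take a complete graph with weights $1/K$ and equal $\lambda_k$, and suppose that only one client is inexact. By Eq. (4) below, every other client has an error floor of at most $\kappa\delta/K$. No Frobenius guarantee can have a floor below $\kappa\delta/\sqrt K$ in this example.

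Two questions follow. *Q1: What is the smallest error that each client can be guaranteed? Q2: How fast can all clients reach it?*

We answer them with an accelerated parameter propagation method, **FedAPP**. Its *fast stage* removes the initial error at the optimal rate. Its *stable stage* brings each client to its own floor. Both stages are analyzed through a comparison principle for time averages of the clients' errors.

In the setting of Eq. (1), let $\Delta$ be the largest initial error of a client. The stable stage alone gives

$$\max_k\|\theta_k(R)-\theta_k^*\|\le 2e^{-(R-1)/(4\sqrt\kappa)}\Delta+\kappa\delta .$$

Adding the fast stage improves the factor per round to $1-\sqrt{1-q}$. Our contributions are the following.

- We prove an accelerated bound for each client with the exact floor. It allows directed graphs, unequal accuracies, and some clients whose losses are not convex (Theorem 4.4).
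- We show that neither the floor nor the factor $1-\sqrt{1-q}$ can be improved on any graph (Theorem 4.5).
- We obtain the round complexity, including its leading constant when the tolerance is at least a fixed fraction of the largest floor (Corollary 4.6).

Section 2 covers earlier results and Section 3 sets up the problem. Section 4 presents the method and its guarantees, and Section 5 concludes. The appendix contains the proofs.

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Wang et al. [23] accelerated graph-regularized multi-task learning with local proximal steps. Hanzely et al. [12] proved that order $\sqrt{\lambda/\mu}\log(1/\varepsilon)$ rounds are optimal when models are penalized toward their mean. Sadiev et al. [17] treated undirected networks. The square-root dependence on $\kappa$ is therefore known for aggregate error. These works solve the local subproblems exactly or to an accuracy tied to the target. They do not identify what an individual client can achieve under persistent errors.

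### 2.2 Acceleration and Inexact Updates

For one smooth strongly convex function, the factor $1-\kappa^{-1/2}$ is attained by the triple momentum method [22] and by ITEM [19]. Drori and Taylor [9] proved that it is optimal. Prox-ITEM [20] extends it to an additional convex term. For equal $\lambda_k$, this yields the factor $1-\sqrt{1-q}$ in Frobenius norm, with exact updates on an undirected graph. Acceleration with a nonsymmetric monotone term is studied in [5, 14], also in aggregate norms.

The effect of oracle errors is analyzed in [6, 7, 8, 18]. In Euclidean norm, acceleration is known to be compatible with the error level of gradient descent; see the account in [10].

We borrow several tools. The fast stage uses the coefficients of ITEM, together with an extrapolation in the spirit of [13]. The stable stage has the form of the Auslender–Teboulle method [2], and its exponent is the $\sqrt2$-improved one of [16, 21]. The lower bound adapts the chain of [9] and the resisting oracle of [15]. Maximum principles for matrices with nonpositive off-diagonal entries are classical [4]. Our main new step makes such a principle apply to accelerated iterations with no loss in the floor.

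## 3 PRELIMINARIES

### 3.1 Notation

A matrix $X\in\mathbb R^{K\times d_\theta}$ has rows $x_1,\dots,x_K$. Inequalities between vectors are entrywise. For $v>0$, let $\|X\|_v=\max_k\|x_k\|/v_k$.

For a closed proper convex function $\psi$, let $\operatorname{prox}_\psi(y)=\arg\min_u\{\psi(u)+\frac12\|u-y\|^2\}$. We use three standard facts [3]:

- The map $\operatorname{prox}_\psi$ is 1-Lipschitz.
- We have $u=\operatorname{prox}_\psi(y)$ exactly when $y-u\in\partial\psi(u)$.
- The map $y\mapsto y-\operatorname{prox}_\psi(y)$ is 1-Lipschitz and is the gradient of a convex function, the Moreau envelope of $\psi$.

Given arbitrary weights $w_{kj}\ge0$, define

$$(AX)_k=\sum_jw_{kj}(x_k-x_j),\qquad M=(I+A)^{-1}.$$

The matrix $M$ is nonnegative with row sums one. Indeed, for $m=\max_kA_{kk}$, the matrix $mI-A$ is nonnegative with row sums $m$, and $M=\sum_{i\ge0}(mI-A)^i/(1+m)^{i+1}$.

### 3.2 Problem Definition

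Client $k$ has a loss $F_k$, a fixed $\lambda_k>0$, and the local update

$$T_k(y)=\arg\min_\theta\{F_k(\theta)+\lambda_k\|\theta-y\|^2\}.$$

**Definition 3.1 (Inexact Parameter Propagation).**
*Input:* the graph, an initial point $\Theta(0)$, and $R$ rounds. In each round the server sends a vector $y_k$ to each client and receives an approximation of $T_k(y_k)$.
*Output:* an estimate $\Theta(R)$ of the solution $\Theta^*$ of

$$X^*=M\Theta^*,\qquad \theta_k^*=T_k(x_k^*)\quad(k=1,\dots,K).\tag{2}$$

**Remark.** Let $P$ be the row-normalized similarity matrix of [24]. The target in Eq. (1) is the $\Theta$-part of the minimizer of

$$\sum_k\Big(\frac{F_k(\theta_k)}{\lambda_k}+\|\theta_k-x_k\|^2\Big)+\frac\alpha2\sum_{k,j}P_{kj}\|x_k-x_j\|^2.\tag{3}$$

Optimality in each block gives Eq. (2) with $w_{kj}=\frac\alpha2(P_{kj}+P_{jk})$. The server formula implemented in [24, Eq. (6)] corresponds instead to $w_{kj}=\alpha P_{kj}$. The two differ when $P$ is not symmetric, and our results cover both.

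**Assumption 1 (Curvature).** Each $F_k-\frac{\mu_k}2\|\cdot\|^2$ is closed, proper and convex, for a known $\mu_k>-2\lambda_k$. We set $q_k=2\lambda_k/(\mu_k+2\lambda_k)$ and $Q=\operatorname{diag}(q_k)$.

**Assumption 2 (Local accuracy).** Each reply of client $k$ lies within $\delta_k$ of $T_k(y_k)$. The errors may be adversarial. We write $\mathcal O(Y)$ for the matrix of replies.

**Assumption 3 (Joint contraction).** There are $q\in(0,1)$ and $v>0$ with $QMv\le qv$.

If all $\mu_k>0$, one may take $q=\max_kq_k$ and $v=\mathbf 1$. More generally, any $q<1$ above the spectral radius $\varrho$ of $QM$ works, with $v=(qI-QM)^{-1}\mathbf 1$. On a strongly connected graph, the Perron–Frobenius theorem [4] allows $q=\varrho$.

The condition $\varrho<1$ cannot be dropped. If $\varrho\ge1$, Assumption 1 permits quadratic losses with $T_k(y)=q_ky/\varrho+e$ for some $e\ne0$. Multiplying the fixed-point equation by a nonnegative left Perron vector of $QM$ shows that it then has no solution.

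Throughout, we write

$$\kappa=\frac1{1-q},\qquad \tau=\frac{1-q}q,\qquad \rho=1-\sqrt{1-q},\qquad \Delta=\|\Theta(0)-\Theta^*\|_v .$$

**Definition 3.2 (Error Floor).** The vector of client floors and its weighted maximum are

$$s=(I-QM)^{-1}\boldsymbol\delta=\sum_{i\ge0}(QM)^i\boldsymbol\delta,\qquad \bar s=\max_k s_k/v_k.\tag{4}$$

If $q_k=q$ and $\delta_k=\delta$ for all $k$, then $s_k=\kappa\delta$ on every graph.

### 3.3 Challenges

The plain iteration $\Theta\leftarrow\mathcal O(M\Theta)$ is easy to analyze client by client, because $M$ is nonnegative. Momentum introduces negative coefficients, and that argument no longer gives acceleration.

On directed graphs, ordinary momentum can even diverge, as is known for value iteration [1, 11]. Take a directed 3-cycle with weights $0.1$ and $T_k(y)=qy$, and iterate

$$X_{t+1}=qM\big((1+m)X_t-mX_{t-1}\big).$$

The matrix $A$ has the eigenvalue $a=0.1(1-e^{2\pi i/3})$. At $q=m=1$, the corresponding characteristic roots satisfy $1/\zeta=1\pm i\sqrt a$. One of them has $|\zeta|^{-2}=1-2\sqrt{|a|}\sin(\pi/12)+|a|<0.96$. By continuity, the iteration is unstable for all $q$ and $m$ close to one.

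## 4 ACCELERATED PARAMETER PROPAGATION

### 4.1 Reformulation

We separate the unknown losses from a linear part that the server knows. Define

$$\psi_k(u)=\frac{F_k(q_ku)-\frac{\mu_k}2\|q_ku\|^2}{2\lambda_kq_k},\qquad L=Q^{-1}(I+A)-\frac1qI,$$

and let $\hat v=Mv$, $\hat s=Ms$ and $\boldsymbol\epsilon=Q^{-1}\boldsymbol\delta$.

**Lemma 4.1.** *Under Assumptions 1–3, the following hold.*

1. *$T_k=q_k\operatorname{prox}_{\psi_k}$, and Eq. (2) has a unique solution. It satisfies $(\tau I+L)X^*=Q^{-1}\Theta^*-X^*$.*
2. *The off-diagonal entries of $L$ are nonpositive, $\hat v>0$, $L\hat v\ge0$, and $(\tau I+L)\hat s=\boldsymbol\epsilon$. The matrix $cI+L$ is invertible for every $c>0$.*
3. *The plain iteration satisfies $\|\theta_k(R)-\theta_k^*\|\le s_k+q^R\Delta v_k$.*

Part 3 is the elementary benchmark. We aim to keep its first term and make the second one optimal.

### 4.2 Model Training

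Each stage starts from a point $Z_0$, runs for $n$ rounds, and returns

$$X_n=\frac1{\Omega_n}\sum_{t=1}^n\omega_tZ_t,\qquad \Omega_n=\sum_{t=1}^n\omega_t,$$

using its own weights $\omega_t>0$. A stage of length zero returns $Z_0$.

**4.2.1 Fast Stage.** Let $\vartheta_0=0$, and let $\vartheta_t>\vartheta_{t-1}$ solve

$$\cosh\vartheta_t-\cosh\vartheta_{t-1}=\sqrt{1-q}\,\sinh\vartheta_t.\tag{5}$$

Write $C_t=\cosh\vartheta_t$, $S_t=\sinh\vartheta_t$ and $\beta=\sqrt{1-q}/q$. The coefficients are

$$\beta_t=\frac{\beta C_t}{S_t},\qquad \eta_t=\frac{\beta C_{t-1}}{S_t},\qquad \gamma_t=\frac{S_{t-1}^2}{S_t^2},$$

$$a_t=2\beta_t+\eta_{t+1},\qquad b_t=\gamma_t\beta_t,\qquad \omega_t=qS_t^2(a_t-b_t).$$

Round $t$ is given by

$$\begin{aligned}
Y_t&=\gamma_tU_{t-1}+2\eta_tZ_{t-1},\\
U_t&=Y_t-\eta_tZ_{t-1}+\beta_tZ_t,\\
E_t&=U_t-Q^{-1}\mathcal O(Y_t),\\
0&=a_tE_t-b_tE_{t-1}+(a_t-b_t)LZ_t.
\end{aligned}\tag{6}$$

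The server sends $Y_t$ and then solves the last three equations. They reduce to a linear system for $Z_t$ with the invertible matrix $a_t\beta_tI+(a_t-b_t)L$. Since $\gamma_1=b_1=0$, no values of $U_0$ or $E_0$ are needed.

**4.2.2 Stable Stage.** Let $\Omega_0=0$ and $X_0=Z_0$. Let $\omega_t$ be the positive solution of

$$\omega_t^2=2\tau(\Omega_{t-1}+\omega_t)(1+\Omega_{t-1}),\tag{7}$$

and put $\pi_t=\omega_t/\Omega_t$. Round $t$ is given by

$$\begin{aligned}
Y_t&=(1-\pi_t)X_{t-1}+\pi_tZ_{t-1},\\
\big((\pi_t+\tau)I+L\big)Z_t&=\pi_tZ_{t-1}-Y_t+Q^{-1}\mathcal O(Y_t),\\
X_t&=(1-\pi_t)X_{t-1}+\pi_tZ_t.
\end{aligned}\tag{8}$$

> **Algorithm 1: FedAPP**
>
> **Input:** $A$, $Q$, $q$, $\Theta(0)$, and stage lengths $R_1,R_2\ge0$.
>
> 1. Run the fast stage for $R_1$ rounds from $M\Theta(0)$.
> 2. Run the stable stage for $R_2$ rounds from the result, and call its output $X$.
> 3. Send $X$ to the clients.
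>
> **Output:** their replies $\Theta(R)=\mathcal O(X)$, where $R=R_1+R_2+1$.

Clients solve the same local problem and exchange the same number of vectors per round as in FEDORA. The updates do not use $\boldsymbol\delta$, $\Delta$ or $v$.

### 4.3 Discussion

We begin with the comparison principle. It converts one energy inequality per client into one error bound per client.

**Lemma 4.2 (Comparison).** *Let $L$ be any square matrix with nonpositive off-diagonal entries, and let $\hat v>0$ satisfy $L\hat v\ge0$. Let $c,\tau,\omega_t>0$, and let the vectors $f,\sigma\ge0$ satisfy $(c\tau I+L)\sigma\ge f$. Suppose that, for every $k$ and $1\le n\le N$,*

$$c(1+\Omega_n)\|z_{n,k}\|^2+\frac1\tau\sum_{t=1}^n\omega_t\Big(\langle z_{t,k},(LZ_t)_k\rangle-f_k\|z_{t,k}\|\Big)\le\|z_{0,k}\|^2.\tag{9}$$

*Then, for every $k$ and $1\le n\le N$,*

$$\Big(\frac1{\Omega_n}\sum_{t=1}^n\omega_t\|z_{t,k}\|^2\Big)^{1/2}\le\sigma_k+\sqrt{\frac{\log(1+\Omega_n)}{c\,\Omega_n}}\;\|Z_0\|_{\hat v}\,\hat v_k .$$

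Both stages are designed to satisfy Eq. (9). To state their rates, define

$$\nu_1=\log\frac1\rho\ge\frac1{\sqrt\kappa},\qquad \nu_2=\operatorname{arsinh}\sqrt{\frac\tau2}\ge\frac1{2\sqrt\kappa},\qquad \Phi(u)=\sqrt{2+8u}\,e^{-u}\le2e^{-u/2}.$$

**Lemma 4.3 (Client energy).** *Under Assumptions 1–3, the differences $Z_t-X^*$ satisfy Eq. (9) with the following parameters.*

1. *In the fast stage, $c=1/4$ and $f=2\boldsymbol\epsilon$. Moreover, $\Omega_n\ge\sinh^2(\nu_1n)$.*
2. *In the stable stage, $c=1$ and $f=\boldsymbol\epsilon$. Moreover, $\Omega_n\ge\sinh^2(\nu_2n)$.*

The two lemmas give our main result.

**Theorem 4.4 (Client-wise convergence).** *Under Assumptions 1–3, the output of Algorithm 1 satisfies, for every client $k$,*

$$\|\theta_k(R)-\theta_k^*\|\le s_k+q\,\Phi(\nu_2R_2)\,\Delta_1v_k,\qquad
\Delta_1=\begin{cases}\Delta,&R_1=0,\\ 2\Phi(\nu_1R_1)\Delta+8\bar s,&R_1\ge1.\end{cases}$$

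With $R_1=0$, each client approaches its floor $s_k$ with coefficient exactly one. The exponent $\nu_2$ is asymptotic to $\nu_1/\sqrt2$ as $\kappa\to\infty$.

With $R_2=\lceil4\sqrt\kappa\log(16/\zeta)\rceil$ for some $\zeta\in(0,1)$, the floor is at most $s_k+\zeta\bar sv_k$. The initial error then decays with factor $\rho$ in the remaining rounds.

In the setting of Eq. (1), where $v=\mathbf 1$, these bounds do not depend on $K$, on $\alpha$, or on the graph.

We next show that $s_k$ and $\rho$ are optimal. A *deterministic server* chooses its queries and its output as arbitrary functions of earlier replies. It may know all parameters of the problem other than the losses.

**Theorem 4.5 (Lower bound on every graph).** *Fix the graph and all $\lambda_k,\mu_k,\delta_k$. Let $q<1$ be the spectral radius of $QM$, and let $v\ge0$ be a corresponding eigenvector. Let $D\ge0$, $R\ge0$, $\Theta(0)=0$ and $d_\theta\ge(K+1)(R+2)$. For every deterministic $R$-round server, there are losses and replies obeying Assumptions 1 and 2 such that, for all $k$ simultaneously,*

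$$\|\theta_k(0)-\theta_k^*\|^2=s_k^2+D^2v_k^2,\qquad \|\theta_k(R)-\theta_k^*\|^2\ge s_k^2+\rho^{2R}D^2v_k^2 .$$

**Corollary 4.6 (Round complexity).** *Suppose that $QMv=qv$ with $v>0$ and $1/2\le q<1$. Let $R(\varepsilon)$ be the least number of rounds in which a deterministic server can guarantee, in every dimension,*

$$\|\theta_k(R)-\theta_k^*\|\le s_k+\varepsilon v_k\quad\text{for all }k$$

*whenever $\Delta\le\Delta_0$. Assume $\varepsilon>0$ and $\bar s+\varepsilon\le\Delta_0/4$, and put $\Lambda=\log(\Delta_0/\varepsilon)$. Then*

$$\tfrac14\sqrt\kappa\,\Lambda\le R(\varepsilon)\le4\sqrt\kappa(\Lambda+1)+2 .$$

*Moreover, with an absolute implied constant,*

$$R(\varepsilon)=\frac{\Lambda}{\log(1/\rho)}+O\Big(\sqrt\kappa\,\log\big(2+\Lambda+\bar s/\varepsilon\big)\Big).$$

Finally, the same algorithm improves Eq. (1) in its original norm.

**Corollary 4.7 (Frobenius norm).** *In the setting of Eq. (1), run Algorithm 1 with the symmetric weights of Eq. (3) and with $\mu_k=\mu\lambda_k/\lambda$. Put $\Delta_F=\|\Theta(0)-\Theta^*\|_F$ and $s_F=\kappa\sqrt K\delta$. Then*

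$$\|\Theta(R)-\Theta^*\|_F\le s_F+q\,\Phi(\nu_2R_2)\cdot\begin{cases}\Delta_F,&R_1=0,\\ 2\Phi(\nu_1R_1)\Delta_F+8s_F,&R_1\ge1.\end{cases}$$

## 5 CONCLUSION

We determined the optimal error floor of each client and the optimal convergence factor for inexact parameter propagation on an arbitrary directed graph. A change to the server update is enough to reach these floors in the optimal order of rounds.

Some gaps remain. The decaying term exceeds the lower bound by a factor of order $\sqrt{1+\nu_1R}$. The optimal factor comes with an arbitrarily small excess over the floor, and we do not know whether that excess can be zero. The lower bound concerns deterministic servers in high dimension. As in Eq. (1), the $\lambda_k$ are fixed during training. The results concern convergence only and leave the generalization bound of [24] unchanged.

## REFERENCES

[1] M. Akian, S. Gaubert, Z. Qu, and O. Saadi. 2022. Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.*

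[2] A. Auslender and M. Teboulle. 2006. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*

[3] H. H. Bauschke and P. L. Combettes. 2017. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer.

[4] A. Berman and R. J. Plemmons. 1994. *Nonnegative Matrices in the Mathematical Sciences.* SIAM.

[5] Y. Chen, G. Lan, and Y. Ouyang. 2017. Accelerated schemes for a class of variational inequalities. *Math. Program.*

[6] M. B. Cohen, J. Diakonikolas, and L. Orecchia. 2018. On acceleration with noise-corrupted gradients. In *ICML*.

[7] A. d'Aspremont. 2008. Smooth optimization with approximate gradient. *SIAM J. Optim.*

[8] O. Devolder, F. Glineur, and Y. Nesterov. 2014. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*

[9] Y. Drori and A. Taylor. 2022. On the oracle complexity of smooth strongly convex minimization. *J. Complexity.* arXiv:2101.09740.

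[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx. 2026. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

[11] V. Goyal and J. Grand-Clément. 2023. A first-order approach to accelerated value iteration. *Oper. Res.*

[12] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. 2020. Lower bounds and optimal algorithms for personalized federated learning. In *NeurIPS*.

[13] G. Lan and Y. Zhou. 2018. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*

[14] J. Lee, E. K. Ryu, and C. Yun. 2026. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

[15] A. Nemirovski and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[16] C. Park, J. Park, and E. K. Ryu. 2023. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*

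[17] A. Sadiev, E. Borodich, A. Beznosikov, D. Dvinskikh, S. Chezhegov, R. Tappenden, M. Takáč, and A. Gasnikov. 2021. Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.

[18] M. Schmidt, N. Le Roux, and F. Bach. 2011. Convergence rates of inexact proximal-gradient methods for convex optimization. In *NeurIPS*.

[19] A. Taylor and Y. Drori. 2023. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*

[20] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. 2026. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

[21] K. Ushiyama. 2025. A $\sqrt2$-accelerated FISTA for composite strongly convex problems. arXiv preprint.

[22] B. Van Scoy, R. A. Freeman, and K. M. Lynch. 2018. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*

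[23] W. Wang, J. Wang, M. Kolar, and N. Srebro. 2018. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830.

[24] J. Wu, W. Bao, E. Ainsworth, and J. He. 2023. Personalized federated learning with parameter propagation. In *KDD*.

## A APPENDIX

### A.1 Proof of Lemma 4.1

*Part 1.* Substitute $\theta=q_ku$ in the local problem and use $(\mu_k+2\lambda_k)q_k=2\lambda_k$. Up to a term independent of $u$, the objective becomes $2\lambda_kq_k\big(\psi_k(u)+\frac12\|u-y\|^2\big)$. Hence $T_k=q_k\operatorname{prox}_{\psi_k}$, which is $q_k$-Lipschitz.

By Assumption 3, the map $\Theta\mapsto(T_k((M\Theta)_k))_k$ is a $q$-contraction in $\|\cdot\|_v$, so it has a unique fixed point. The stated identity follows from $\tau I+L=Q^{-1}M^{-1}-I$.

*Part 2.* The sign pattern is inherited from $A$, and $\hat v>0$ because $M$ is stochastic. Next,

$$L\hat v=Q^{-1}(v-QMv/q)\ge0,\qquad (\tau I+L)\hat s=Q^{-1}(s-QMs)=\boldsymbol\epsilon .$$

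The matrix $(cI+L)\operatorname{diag}(\hat v)$ has nonpositive off-diagonal entries and positive row sums. It is therefore strictly diagonally dominant and invertible.

*Part 3.* The vector $e(r)$ of client errors satisfies $e(r+1)\le QMe(r)+\boldsymbol\delta$. Iterate this from $e(0)\le\Delta v$. □

### A.2 Proof of Lemma 4.2

Put $D=\|Z_0\|_{\hat v}$, $r_0=0$ and $\phi_0=0$. For $n\ge1$, define nonnegative numbers by

$$r_{n,k}^2=\frac1{\Omega_n}\sum_{t\le n}\omega_t\|z_{t,k}\|^2,\qquad \phi_n^2=\frac{D^2}{c\,\Omega_n}\sum_{t\le n}\frac{\omega_t}{1+\Omega_t}.$$

The last sum is at most $\log(1+\Omega_n)$. It thus suffices to prove $r_n\le\sigma+\phi_n\hat v$.

Cauchy–Schwarz over time gives

$$\sum_{t\le n}\omega_t\langle z_{t,k},z_{t,j}\rangle\le\Omega_nr_{n,k}r_{n,j},\qquad \sum_{t\le n}\omega_t\|z_{t,k}\|\le\Omega_nr_{n,k}.$$

The first relation is an equality for $j=k$, and $L_{kj}\le0$ for $j\ne k$. So Eq. (9) implies

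$$c(1+\Omega_n)\|z_{n,k}\|^2+\frac{\Omega_n}\tau\,r_{n,k}\big((Lr_n)_k-f_k\big)\le D^2\hat v_k^2.\tag{10}$$

Suppose the claim first fails at time $n$. Then

$$\phi:=\max_j\frac{r_{n,j}-\sigma_j}{\hat v_j}>\phi_n .$$

Let $k$ attain the maximum. We have $r_n\le\sigma+\phi\hat v$, with equality in coordinate $k$. The sign pattern of $L$ gives

$$(Lr_n)_k\ge(L\sigma)_k+\phi(L\hat v)_k\ge f_k-c\tau\sigma_k .$$

Insert this in Eq. (10), and use $r_{n,k}=\sigma_k+\phi\hat v_k$ and $\Omega_n\le1+\Omega_n$. We obtain

$$\|z_{n,k}\|^2\le\sigma_k^2+\phi\,\sigma_k\hat v_k+\frac{D^2\hat v_k^2}{c(1+\Omega_n)}.\tag{11}$$

On the other hand, the claim holds at time $n-1$, so

$$\begin{aligned}
\omega_n\|z_{n,k}\|^2&=\Omega_nr_{n,k}^2-\Omega_{n-1}r_{n-1,k}^2\\
&\ge\omega_n\sigma_k^2+2\sigma_k\hat v_k(\Omega_n\phi-\Omega_{n-1}\phi_{n-1})+\hat v_k^2(\Omega_n\phi^2-\Omega_{n-1}\phi_{n-1}^2).
\end{aligned}\tag{12}$$

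Since $\phi>\phi_n$,

$$\Omega_n\phi^2-\Omega_{n-1}\phi_{n-1}^2>\frac{\omega_nD^2}{c(1+\Omega_n)}\ge0 .$$

In particular,

$$\Omega_{n-1}\phi_{n-1}\le\sqrt{\Omega_{n-1}\Omega_n}\,\phi\le(\Omega_n-\omega_n/2)\,\phi .$$

With these two estimates, Eq. (12) shows that $\|z_{n,k}\|^2$ strictly exceeds the right side of Eq. (11). This is a contradiction. □

### A.3 Proof of Lemma 4.3

**Coefficients of the fast stage.** The function $\cosh\vartheta-\sqrt{1-q}\sinh\vartheta$ is strictly convex and tends to infinity. Immediately to the right of $\vartheta_{t-1}$ it lies below $C_{t-1}$. Hence Eq. (5) has a unique solution $\vartheta_t>\vartheta_{t-1}$.

With $\iota=\vartheta_t-\vartheta_{t-1}$, Eq. (5) gives

$$\sqrt{1-q}=\sinh\iota-(\cosh\iota-1)\coth\vartheta_t\le1-e^{-\iota}.$$

Therefore $\vartheta_n\ge\nu_1n$. The definitions and $\beta^2=\tau/q$ also give

$$\beta_t-\eta_t=\tau,\qquad 1-\gamma_t=q(\beta_t+\eta_t),\qquad \eta_{t+1}^2=\gamma_{t+1}\beta_t^2.\tag{13}$$

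The sequence $\beta_t=\beta\coth\vartheta_t$ decreases. By Eq. (13), $\eta_t$ decreases and $\gamma_t$ increases. Since $\gamma_t\le\sqrt{\gamma_{t+1}}$, we get $b_t\le\eta_{t+1}\le\eta_t\le\beta_t$. Consequently,

$$\beta_t+\eta_t\le2\beta_t\le a_t-b_t\le2(\beta_t+\eta_t),\qquad a_t+b_t\le2(a_t-b_t).\tag{14}$$

Because $S_t^2-S_{t-1}^2=qS_t^2(\beta_t+\eta_t)$, it follows that

$$\sinh^2(\nu_1n)\le S_n^2\le\Omega_n\le2S_n^2.\tag{15}$$

**Centering.** By Eq. (13) and Lemma 4.1, the linear equations (6) and (8) are satisfied by the constant values

$$X_t=Y_t=Z_t=X^*,\qquad U_t=X^*/q,\qquad E_t=-LX^*,\qquad \mathcal O(Y_t)=\Theta^*.$$

Subtract these values and keep the same letters for the differences. Fix a client $k$, and drop its index from row vectors. Put

$$p^*=\operatorname{prox}_{\psi_k}(x_k^*),\qquad p_t=\operatorname{prox}_{\psi_k}(x_k^*+y_t)-p^*,\qquad g_t=y_t-p_t .$$

Row $k$ of the centered matrix $Q^{-1}\mathcal O(Y_t)$ equals $p_t-\xi_t$, where $\|\xi_t\|\le\epsilon_k$.

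The convex function

$$\Psi(p)=\psi_k(p^*+p)-\psi_k(p^*)-\langle x_k^*-p^*,p\rangle$$

is nonnegative, vanishes at zero, and satisfies $g_t\in\partial\Psi(p_t)$. Likewise, translate the Moreau envelope of $\psi_k$ by $x_k^*$ and subtract its tangent plane at the new origin. This gives a convex function $h\ge0$ with a 1-Lipschitz gradient, $h(0)=0$ and $\nabla h(y_t)=g_t$.

**Energy in the fast stage.** Let $d_t=u_t-p_t$, so that row $k$ of $E_t$ is $d_t+\xi_t$. Eq. (6) gives

$$g_t=\eta_tz_{t-1}-(\beta_tz_t-d_t),\qquad p_t-\gamma_tp_{t-1}=\eta_tz_{t-1}+(\beta_tz_t-d_t)+\gamma_td_{t-1}.$$

Terms multiplied by $\gamma_1$ or $b_1$ are omitted here and below. By convexity, $\Psi(\gamma_tp_{t-1})\le\gamma_t\Psi(p_{t-1})$. The subgradient inequality at $p_t$ then yields

$$\begin{aligned}
\Psi(p_t)-\gamma_t\Psi(p_{t-1})&\le\langle g_t,p_t-\gamma_tp_{t-1}\rangle\\
&=\eta_t^2\|z_{t-1}\|^2-\|\beta_tz_t-d_t\|^2+\gamma_t\langle\eta_tz_{t-1}-\beta_tz_t+d_t,\,d_{t-1}\rangle .
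\end{aligned}\tag{16}$$

For $t\ge1$, define

$$V_t=\Psi(p_t)+\beta_t^2\|z_t\|^2+\eta_{t+1}\langle z_t,d_t\rangle+\tfrac12\|d_t\|^2 .$$

Completing the square in $d_t$ and using $\eta_{t+1}\le\beta_t$ shows that $V_t\ge\frac12\beta_t^2\|z_t\|^2$.

Expand Eq. (16). Use $\gamma_t\langle d_t,d_{t-1}\rangle\le\frac12\|d_t\|^2+\frac{\gamma_t}2\|d_{t-1}\|^2$ and, for $t\ge2$, the identity $\eta_t^2=\gamma_t\beta_{t-1}^2$. The result is

$$V_t\le\gamma_tV_{t-1}+\langle z_t,a_td_t-b_td_{t-1}\rangle\qquad(t\ge2).\tag{17}$$

For $t=1$, the same inequality holds with $\eta_1^2\|z_0\|^2$ in place of $\gamma_tV_{t-1}$.

By the last line of Eq. (6) and by Eq. (14),

$$\begin{aligned}
\langle z_t,a_td_t-b_td_{t-1}\rangle&=-(a_t-b_t)\langle z_t,(LZ_t)_k\rangle-\langle z_t,a_t\xi_t-b_t\xi_{t-1}\rangle\\
&\le-(a_t-b_t)\big(\langle z_t,(LZ_t)_k\rangle-2\epsilon_k\|z_t\|\big).
\end{aligned}$$

Multiply Eq. (17) by $S_t^2/\beta^2=qS_t^2/\tau$ and sum over $t\le n$. The sum telescopes because $\gamma_tS_t^2=S_{t-1}^2$. Also, $S_1^2\eta_1^2/\beta^2=1$. Therefore

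$$\tfrac12C_n^2\|z_n\|^2+\frac1\tau\sum_{t\le n}\omega_t\big(\langle z_t,(LZ_t)_k\rangle-2\epsilon_k\|z_t\|\big)\le\|z_0\|^2 .$$

Eq. (15) gives $\frac12C_n^2\ge\frac14(1+\Omega_n)$. This proves part 1.

**Energy in the stable stage.** Here $x_t-y_t=\pi_t(z_t-z_{t-1})$. Apply smoothness of $h$, and then compare the tangent plane at $y_t$ with the values at $x_{t-1}$ and $0$:

$$\begin{aligned}
h(x_t)&\le h(y_t)+\langle g_t,x_t-y_t\rangle+\tfrac{\pi_t^2}2\|z_t-z_{t-1}\|^2\\
&\le(1-\pi_t)h(x_{t-1})+\pi_t\langle g_t,z_t\rangle+\tfrac{\pi_t^2}2\|z_t-z_{t-1}\|^2 .
\end{aligned}$$

By Eq. (8), $g_t=-\pi_t(z_t-z_{t-1})-\tau z_t-(LZ_t)_k-\xi_t$. Substituting this cancels the squared increment:

$$h(x_t)\le(1-\pi_t)h(x_{t-1})+\tfrac{\pi_t^2}2\big(\|z_{t-1}\|^2-\|z_t\|^2\big)-\pi_t\tau\|z_t\|^2-\pi_t\langle z_t,(LZ_t)_k+\xi_t\rangle .$$

Multiply by $\Omega_t/\tau$. Eq. (7) says that $\Omega_t\pi_t^2/(2\tau)=1+\Omega_{t-1}$, so

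$$\frac{\Omega_t}\tau h(x_t)+(1+\Omega_t)\|z_t\|^2+\frac{\omega_t}\tau\langle z_t,(LZ_t)_k+\xi_t\rangle\le\frac{\Omega_{t-1}}\tau h(x_{t-1})+(1+\Omega_{t-1})\|z_{t-1}\|^2 .$$

Summing, and using $h\ge0$ and $\|\xi_t\|\le\epsilon_k$, gives Eq. (9) with $c=1$ and $f=\boldsymbol\epsilon$.

For the growth of the weights, write $\Omega_t=\sinh^2\chi_t$ with $\chi_t\ge0$. Eq. (7) becomes

$$\sinh(\chi_t-\chi_{t-1})\sinh(\chi_t+\chi_{t-1})=\sqrt{2\tau}\,\sinh\chi_t\cosh\chi_{t-1}.$$

Since $\sinh(\chi_t+\chi_{t-1})\le2\sinh\chi_t\cosh\chi_{t-1}$, we get $\chi_t-\chi_{t-1}\ge\nu_2$. This proves part 2. □

### A.4 Proof of Theorem 4.4

The function $\log(1+\Omega)/\Omega$ is decreasing. We also have $\log\cosh u\le u\tanh u$ and $x/(1-e^{-x})\le1+x$ for positive arguments. Hence $\Omega\ge\sinh^2u>0$ implies

$$\frac{\log(1+\Omega)}\Omega\le\frac{2\log\cosh u}{\sinh^2u}\le\frac{4u}{\sinh2u}\le\Phi(u)^2.\tag{18}$$

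In each stage, a client's output error is at most the root mean square error bounded in Lemma 4.2.

Since $M\ge0$, the starting point satisfies $\|M\Theta(0)-X^*\|_{\hat v}\le\Delta$. For the same reason, $\hat s\le\bar s\hat v$.

*Fast stage.* Take $\sigma=2\hat s+6\bar s\hat v\le8\bar s\hat v$. By Lemma 4.1,

$$\big(\tfrac\tau4I+L\big)\sigma\ge2\boldsymbol\epsilon-\tfrac32\tau\hat s+\tfrac32\tau\bar s\hat v\ge2\boldsymbol\epsilon .$$

Lemmas 4.2 and 4.3, with Eq. (18), show that the output is within $\Delta_1$ of $X^*$ in $\|\cdot\|_{\hat v}$. This also holds when $R_1=0$.

*Stable stage.* Take $\sigma=\hat s$, for which $(\tau I+L)\sigma=\boldsymbol\epsilon$. The same lemmas give

$$\|x_k-x_k^*\|\le\hat s_k+\Phi(\nu_2R_2)\Delta_1\hat v_k .$$

This also holds when $R_2=0$, since $\Phi(0)\ge1$.

*Last round.* We have $\|\theta_k(R)-\theta_k^*\|\le q_k\|x_k-x_k^*\|+\delta_k$. The theorem follows from $q_k\hat s_k+\delta_k=s_k$ and $q_k\hat v_k\le qv_k$. □

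### A.5 Proof of Theorem 4.5

**A chain function.** We use a proximal form of the geometric chain in [9] and verify the two properties that we need. Let $e_1,\dots,e_{R+2}$ be orthonormal vectors, to be chosen later. Define

$$x^\circ=\sum_{i=1}^{R+1}x_i^\circ e_i,\qquad x_i^\circ=\sqrt{1-\rho^2}\,\rho^{i-1}\quad(i\le R),\qquad x_{R+1}^\circ=\rho^R .$$

Then $\sum_{j\ge i}(x_j^\circ)^2=\rho^{2(i-1)}$, and in particular $\|x^\circ\|=1$. Recall that $\beta=\sqrt{1-q}/q>\tau$. For $i\le R$, set

$$p_i=\tau\sum_{j<i}x_j^\circ e_j+\beta x_i^\circ e_i,\qquad c_i=\beta(\beta-\tau)\rho^{2(i-1)} .$$

Set $p_{R+1}=\tau x^\circ$ and $c_{R+1}=0$. Let

$$\psi^{(t)}(u)=\max_{i\le t}\{c_i-\langle p_i,u\rangle\},\qquad \psi=\psi^{(R+1)} .$$

*Property (a): $\operatorname{prox}_\psi(x^\circ)=x^\circ/q$.* For $i\le R$,

$$\langle p_i-p_{R+1},x^\circ/q\rangle=\frac{\beta(1-\rho^2)-\tau}q\,\rho^{2(i-1)}=c_i .$$

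The last equality holds because $(\beta(1-\rho^2)-\tau)/q$ and $\beta(\beta-\tau)$ both equal $(1-q)\rho/q^2$. Thus all affine pieces are active at $x^\circ/q$. In particular, $x^\circ-x^\circ/q=-p_{R+1}\in\partial\psi(x^\circ/q)$, which proves (a).

*Property (b): if $1\le t\le R$ and $y\perp e_t,\dots,e_{R+1}$, then $\operatorname{prox}_\psi(y)=\operatorname{prox}_{\psi^{(t)}}(y)$.* Let $u=\operatorname{prox}_{\psi^{(t)}}(y)$. Then $u-y$ lies in the convex hull of $p_1,\dots,p_t$. Hence $0\le\langle u,e_t\rangle\le\beta x_t^\circ$ and $u\perp e_{t+1},\dots,e_{R+1}$. For $j>t$, the value of piece $t$ minus the value of piece $j$ at $u$ is

$$c_t-c_j-(\beta-\tau)x_t^\circ\langle u,e_t\rangle\ge c_t-c_j-(1-\rho^2)c_t=\rho^2c_t-c_j\ge0 .$$

So $\psi(u)=\psi^{(t)}(u)$. Since $\psi\ge\psi^{(t)}$ everywhere, $u$ also solves the proximal problem of $\psi$. This proves (b).

**The losses.** Put $m_k=D(Mv)_k$, and define

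$$\psi_k(u)=m_k^2\psi(u/m_k)-\epsilon_k\langle e_{R+2},u\rangle,\qquad F_k(\theta)=\frac{\mu_k}2\|\theta\|^2+2\lambda_kq_k\psi_k(\theta/q_k).$$

Assumption 1 holds. Since $\psi$ is constant along $e_{R+2}$,

$$T_k(y)=q_km_k\operatorname{prox}_\psi(y/m_k)+\delta_ke_{R+2}.\tag{19}$$

When $m_k=0$, the first term of $\psi_k$ is read as zero and the first term of Eq. (19) as $q_ky$.

Let $x_k^*=m_kx^\circ+\hat s_ke_{R+2}$. Property (a), together with $QMv=qv$ and $Q\hat s+\boldsymbol\delta=s$, gives

$$\theta_k^*:=T_k(x_k^*)=Dv_kx^\circ+s_ke_{R+2}.$$

Thus $M\Theta^*=X^*$, so this is the solution of Eq. (2). It satisfies $\|\theta_k^*\|^2=s_k^2+D^2v_k^2$.

**The replies.** After seeing the queries of round $t$, choose $e_t$ orthogonal to all queries so far and to $e_1,\dots,e_{t-1}$. Client $k$ replies with

$$q_km_k\operatorname{prox}_{\psi^{(t)}}(y_k/m_k),$$

or with $q_ky_k$ if $m_k=0$. This reply uses only vectors that have already been chosen.

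After the server gives its output, choose $e_{R+1}$ and $e_{R+2}$ orthogonal to all queries, all outputs, the earlier $e_i$, and each other. The assumed dimension permits these choices.

By property (b) and Eq. (19), every reply equals $T_k(y_k)-\delta_ke_{R+2}$. So Assumption 2 holds. The outputs have no components along $e_{R+1}$ and $e_{R+2}$. The components of $\theta_k^*$ in those directions are $\rho^RDv_k$ and $s_k$, which gives the lower bound. □

**Remark.** If all $\delta_k>0$, the bound also holds for smooth losses, up to an arbitrarily small error. Build the instance with slightly smaller $\delta_k$, and replace each Lipschitz function $\psi_k$ by a uniformly close smooth convex one. The maps $T_k$ and their fixed point then change by uniformly small amounts, and the same replies remain admissible.

### A.6 Proof of Corollary 4.6

*Upper bounds.* For the first bound, apply Theorem 4.4 with $R_1=0$ and $R_2=\lceil4\sqrt\kappa(\Lambda+1)\rceil$.

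For the second, take

$$R_1=\Big\lceil\frac{\Lambda+\log(2+\Lambda)+1}{\nu_1}\Big\rceil,\qquad R_2=\big\lceil4\sqrt\kappa\log(4+16\bar s/\varepsilon)\big\rceil .$$

At $u=\Lambda+\log(2+\Lambda)+1$ we have $2+8u\le18+16\Lambda\le e^2(2+\Lambda)^2$. Since $\Phi$ decreases on $[1/4,\infty)$, this gives $\Phi(\nu_1R_1)\le e^{-\Lambda}$. Hence $\Delta_1\le2\varepsilon+8\bar s$. The choice of $R_2$ gives $\Phi(\nu_2R_2)\le\varepsilon/(2\varepsilon+8\bar s)$, so the required accuracy holds.

*Lower bounds.* Apply Theorem 4.5 with $D^2=\Delta_0^2-\bar s^2\ge\Delta_0^2/2$. The resulting instance has $\Delta\le\Delta_0$. A successful server must satisfy $s_k^2+\rho^{2R}D^2v_k^2\le(s_k+\varepsilon v_k)^2$. Therefore

$$e^{-2\nu_1R}\le\frac{2\varepsilon(\varepsilon+2\bar s)}{\Delta_0^2}=2e^{-2\Lambda}\Big(1+\frac{2\bar s}\varepsilon\Big).$$

Taking logarithms and using $1/\nu_1\le\sqrt\kappa$ gives the second lower bound.

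Since $\varepsilon+2\bar s\le\Delta_0/2$, the middle expression is also at most $e^{-\Lambda}$. Thus $R\ge\Lambda/(2\nu_1)$. For $\kappa\ge2$ we have $\nu_1\le2/\sqrt\kappa$, which gives the first lower bound. □

### A.7 Proof of Corollary 4.7

The choice $\mu_k=\mu\lambda_k/\lambda\le\mu$ is allowed by Assumption 1. It gives $Q=qI$ and $L=A/q$. The symmetric Laplacian $A$ is positive semidefinite, so $\sum_k\langle z_k,(LZ)_k\rangle\ge0$ and $\|M\|_2\le1$.

Sum Eq. (9) over the clients and apply Cauchy–Schwarz. In centered variables,

$$c(1+\Omega_n)\|Z_n\|_F^2-\frac{\|f\|_2}\tau\sum_{t\le n}\omega_t\|Z_t\|_F\le\|Z_0\|_F^2 .$$

This is Eq. (9) for a single client with parameter space $\mathbb R^{K\times d_\theta}$ and $L=0$. Apply Lemma 4.2 with $\hat v=1$ and $\sigma=\|f\|_2/(c\tau)$. The value of $\sigma$ is $8s_F$ in the fast stage and $s_F$ in the stable stage.

Combine the two stages using Eq. (18), as in Appendix A.4. The last round multiplies the error by at most $q$ and adds at most $\sqrt K\delta$. The identity $qs_F+\sqrt K\delta=s_F$ gives the stated bound. □
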